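# Field Matching from Batches: a Sharp Limit on How Far Learned Field Lines Can Turn

Claude

*Autonomous unpublished manuscript*

## Abstract

Electrostatic Field Matching (EFM) transfers one distribution to another along the field lines of a capacitor. Its guarantee concerns the exact field, but its network is fitted to the normalized field of a finite batch. We study the exact minimizer of this loss, for data in $\mathbb R^D$ that have diameter $R$ and are sub-Gaussian at scale $s$. If a batch of size $B$ is independent of the training point, then, orthogonally to the difference of the means, a learned line can only rescale its centered input, up to an error $O(s\sqrt{\log(2BDR/s)})$. This holds for every interplate distance. If the training scheme changes the law of each batch element by at most $I$ nats of order-two Rényi divergence, then $I$ is added to the logarithm. An example shows that this trade-off is sharp up to constants.

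As a consequence, transfer between two bounded i.i.d. product laws of different shapes needs $\log B+I=\Omega(D)$. Below this threshold the output is at total variation distance $1-e^{-\Omega(D)}$ from the target. We prove the same failure for EFM's interpolation scheme with a reused batch, when the batch size and interplate distance exceed constants and the noise parameter lies in a stated range. For smooth densities, the same sampler with the exact field succeeds as the plates move apart.

## 1. Introduction

**Electrostatic Field Matching** (Kolesov et al., 2025, EFM) puts a source and a target distribution on two oppositely charged plates and moves samples along the electric field. It extends Poisson flow models (Xu et al., 2022) from noise-to-data generation to data-to-data transfer.

**The training volume** is the law of the points at which the field is learned. In flow matching, the loss dictates this law. An electric field, in contrast, is an average over charges, so a batch gives an estimate of it at any point. Kolesov et al. therefore treat the training volume as a free choice, and show that a uniform mesh works in two dimensions (their Appendix C.4). They leave open the best volume and the best interplate distance $L$. They also note numerical difficulties in high dimension.

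However, the estimate is normalized before it becomes a regression target. Even with unlimited data and a perfect network, the learned field depends on the batch size $B$. We ask what this field can transport, and how much a better volume or a better $L$ can help.

**Contributions.** Our results concern compactly supported data, the exact minimizer of the loss, and the implemented plate-to-plate sampler in continuous time.

1. We bound how far a learned line can turn, in terms of the sub-Gaussian scale of the data and $\log B+I$. Here $I$ measures how strongly the scheme favors particular batch elements at a training point (Theorem 3.1).
2. We prove a similar bound for EFM's own interpolation scheme with a reused batch. It has two extra terms, which decay with $B$ and with $L$ (Theorem 3.2).
3. We deduce exponential batch-size lower bounds for every pair of bounded i.i.d. product laws of different shapes (Theorem 4.1). For independent batches, no training volume and no $L$ avoids them.
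4. We construct an example that attains the first bound for every split of the budget between $\log B$ and $I$ (Theorem 4.3).

## 2. Background and Related Works

### 2.1 Electrostatic Field Matching

Let $\mathbb P,\mathbb Q$ be compactly supported laws on $\mathbb R^D$, and put $n=D+1$. We write $\tilde x=(x,z)\in\mathbb R^n$ and call $\{0<z<L\}$ the *slab*. A *batch* consists of $a_1,\dots,a_B\in\operatorname{supp}\mathbb P$ and $b_1,\dots,b_B\in\operatorname{supp}\mathbb Q$, placed at $\tilde a_i=(a_i,0)$ and $\tilde b_i=(b_i,L)$. Its field is

$$
\widehat E(\tilde x)=\frac1{BS_D}\sum_{i=1}^B\left(\frac{\tilde x-\tilde a_i}{|\tilde x-\tilde a_i|^{n}}+\frac{\tilde b_i-\tilde x}{|\tilde b_i-\tilde x|^{n}}\right),
$$

where $S_D$ is the area of the unit $D$-sphere. The exact field $E$ is the mean of $\widehat E$ over an i.i.d. batch.

Theorem 3.1 of Kolesov et al. states that a randomized rule for following all lines of $E$ transfers $\mathbb P$ to $\mathbb Q$. Their implementation fits a field $f$ to $\widehat E/|\widehat E|$ by least squares and then solves

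$$
\frac{dx}{dz}=\frac{f_x(x,z)}{f_z(x,z)},\qquad 0<z<L. \tag{1}
$$

### 2.2 Training schemes

A *training scheme* is a joint law of a training point $\tilde x$, a batch, and an integrable amplitude $g>0$. Its regression target is $g\widehat E/|\widehat E|$, and EFM uses $g=1$. The least-squares minimizer is the conditional mean of the target given $\tilde x$. Up to a positive scalar, which cancels in (1), it equals

$$
f(\tilde x)=\int\frac{\widehat E(\tilde x)}{|\widehat E(\tilde x)|}\,d\nu_{\tilde x},
\qquad
\nu_{\tilde x}(\cdot)=\frac{\mathbb E[g\,\mathbf 1\{\text{batch}\in\cdot\}\mid\tilde x]}{\mathbb E[g\mid\tilde x]}. \tag{2}
$$

**Definition 2.1 (Learned line).** Fix a family $(\nu_{\tilde x})$ of laws on batches, and define $f$ by (2). A *learned line* is a continuous path $x:[0,L]\to\mathbb R^D$ that is locally absolutely continuous on $(0,L)$ and satisfies (1) almost everywhere.

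Note that $f_z>0$ in the slab. We do not assume that lines are unique. If the training volume covers only part of the slab, the loss does not constrain $f$ elsewhere, and our results apply to the lines that stay in that part.

**Definition 2.2 (Leak).** The *leak* at $\tilde x$ is the maximum, over the $2B$ batch elements, of
$$\log\int(d\nu/d\pi)^2\,d\pi .$$
Here $\nu$ is the law of the element under $\nu_{\tilde x}$, and $\pi\in\{\mathbb P,\mathbb Q\}$ is its data law. The leak is infinite if one of these densities does not exist.

There are three main examples.

- **Independent batch.** The batch is i.i.d. and independent of $\tilde x$, and $g=1$. Then $\nu_{\tilde x}=\mathbb P^{\otimes B}\otimes\mathbb Q^{\otimes B}$ and the leak is zero, whatever the training volume.
- **Reweighted independent batch.** With a general amplitude, Jensen's inequality bounds the leak by $\log(\mathbb E[g^2\mid\tilde x]/\mathbb E[g\mid\tilde x]^2)$. The choice $g=|\widehat E|$ learns the exact field.
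- **Shared batch.** The batch is i.i.d., $g=1$, and
$$
\tilde x=(1-t)\tilde a_1+t\tilde b_1+|\varepsilon|\Theta. \tag{3}
$$
Here $t$ is uniform on $[0,1]$, $\Theta$ is uniform on the unit sphere, and $\varepsilon\sim\mathcal N(\frac L2\mathbf 1,\sigma^2\mathrm{Id}_n)$, all independent. We take $\nu_{\tilde x}$ from Bayes' formula.

Formula (3) is the training point in Algorithm 1 of Kolesov et al. If its field is estimated from fresh samples, we are in the first case. If the batch is reused, we are in the third.

### 2.3 Related works

**Exact fields.** Manukhov et al. (2025) generalize EFM to other interactions and keep the normalized loss. Shlenskii et al. (2026a) identify forward-only interaction fields with conditional flows. Lee et al. (2026) prove transport theorems for autonomous fields, including a Coulomb field. These transport theorems concern the population field.

**Batch bias.** The closest earlier work is PFGM++ (Xu et al., 2023). It points out that the normalized batch target of Poisson flow is biased, and removes the bias by drawing the training point from a matched perturbation kernel. Yang et al. (2026) obtain an unbiased multi-sample target for flow matching by drawing the point from the batch's mixture. Zhang et al. (2026) compute the pointwise $O(1/B)$ bias of a self-normalized field in drifting models. Theorem 4.1 shows that, for unit-norm targets and subexponential batches, a strong dependence between the training point and the batch is necessary.

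**Tools.** Importance sampling is known to need a sample size exponential in a divergence (Chatterjee and Diaconis, 2018). Selection among sub-Gaussian variables has a bias controlled by the square root of an information term (Russo and Zou, 2016). We use the elementary union-bound form of the second idea.

Pointwise bias does not by itself imply wrong transport. If $\mathbb P=\mathbb Q$ and the batch is independent, mirror symmetry gives $x(L)=x(0)$ for every $B$; compare Shlenskii et al. (2026b) for the exact field. A lower bound must therefore follow the error along the whole line. We know of no earlier lower bound of this kind for EFM.

## 3. The Turning Bound

We explain the mechanism in §3.1, state the main theorem in §3.2, and treat the shared batch in §3.3. Throughout, $C$ denotes an absolute constant.

### 3.1 Intuitive explanation

A batch pushes $\tilde x$ away from a weighted average of the $a_i$ and pulls it toward a weighted average of the $b_i$. These averages can be far from the data means. In any *fixed* direction, however, they deviate by only about $s\sqrt{\log B}$. After averaging over batches, the whole deviation is that small. The learned field thus resembles the field of two point charges at the means, with strengths that depend on position. Such a field shifts and rescales samples but does not turn them.

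Two issues remain. Normalization gives large weight to batches whose forces nearly cancel, and we must control these batches. Also, $f_z$ can be tiny, so a small error can act for a very long time. The geometry of the capacitor resolves the second issue. In the first half of the slab a line can contract by only a bounded factor, so a long time means rapid expansion, which makes the angular error summable. The second half is symmetric.

### 3.2 Formal statement

Let $m_+,m_-$ be the means of $\mathbb P,\mathbb Q$, and put $\delta=m_--m_+$. Suppose $\operatorname{supp}\mathbb P\cup\operatorname{supp}\mathbb Q$ has diameter at most $R$. Fix a subspace $V\subseteq\mathbb R^D$ with orthogonal projection $\Pi$. Assume that $0<s\le R$ and that, for every unit $\theta\in V$ and every $v\ge0$,

$$
\mathbb P\big(|\theta\cdot(a-m_+)|>v\big)\le2e^{-v^2/2s^2},\qquad
\mathbb Q\big(|\theta\cdot(b-m_-)|>v\big)\le2e^{-v^2/2s^2}. \tag{4}
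$$

Define the centered position and a shear factor by

$$
y=\Pi\Big(x-m_+-\frac zL\delta\Big),\qquad \kappa=1+\frac{|\Pi\delta|}{L}.
$$

For a line with centered endpoints $y_0,y_L$, put

$$
r=\min(|y_0|,|y_L|),\qquad \mathrm{Turn}=r\cdot\angle(y_0,y_L),
$$

with $\mathrm{Turn}=0$ if $r=0$. The shorter endpoint lies within distance $\mathrm{Turn}$ of the ray through the longer one.

**Theorem 3.1 (Turning bound).** *Assume (4), and let $L>0$ and $B\ge1$. Every learned line along which the leak is at most $I$ satisfies*

$$
\mathrm{Turn}\le Cs\sqrt{I+\log\frac{2\kappa BDR}{s}} .
$$

If $V\perp\delta$, then $\kappa=1$ and the bound does not depend on $L$. This choice discards at most one dimension. For data with independent coordinates of unit scale, $s$ is of order $1$ and typical samples have norm of order $\sqrt D$. A line between typical samples then turns by an angle $O(\sqrt{(I+\log 2BD)/D})$.

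### 3.3 The shared-batch algorithm

The noise in (3) can concentrate on a thin shell, so the leak can be very large. A separate argument shows that this information is of little use. Well inside the shell, the posterior favors *distant* charges, and these get small Coulomb weight.

**Theorem 3.2 (Shared batch).** *Assume (4) with $V=\mathbb R^D$. Let $D\ge64$ and $0<\sigma\le L/4$. Every learned line of scheme (3) with $r>0$ satisfies*

$$
\angle(y_0,y_L)\le C\left(\frac sr\sqrt{\log\frac{BDRL}{s\sigma}}+\frac{R}{Br}+\frac{R}{L\sqrt D}\right).
$$

Both theorems are proved in Appendix B, using the lemmas of Appendix A.

## 4. Illustrations

### 4.1 Product-to-product transfer

Let $p,q$ be laws on $[-1,1]$ with positive variances. We say that they have *different shapes* if no increasing affine map sends $p$ to $q$.

**Theorem 4.1 (Exponential batches are necessary).** *Let $p,q$ have different shapes. There is $c=c(p,q)>0$ such that the following holds for $D\ge1/c$, $\mathbb P=p^{\otimes D}$ and $\mathbb Q=q^{\otimes D}$. Let $X$ be a random learned line with $X(0)\sim\mathbb P$. Suppose that either*

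*(a) $L>0$ is arbitrary, the leak along $X$ is at most $I$, and $\log B+I\le cD$; or*

*(b) the scheme is (3), with $1/c\le B\le e^{cD}$, $L\ge1/c$ and $4\le L/\sigma\le e^{cD}$.*

*Then the total variation and Wasserstein errors satisfy*

$$
\mathrm{TV}\big(\mathrm{Law}\,X(L),\mathbb Q\big)\ge1-e^{-cD},\qquad
W_1\big(\mathrm{Law}\,X(L),\mathbb Q\big)\ge c\sqrt D .
$$

The Wasserstein error is of the order of the diameter of the data. Sampler (1) omits the lines that leave the slab, but this omission does not explain the failure.

**Proposition 4.2 (The exact field succeeds).** *Fix $D$, and let $\mathbb P,\mathbb Q$ have smooth compactly supported densities. With $f=E$, the output of (1) started from $\mathbb P$ converges to $\mathbb Q$ in total variation as $L\to\infty$.*

Thus, for smooth compactly supported densities $p,q$ of different shapes and large $D$, the exact field reaches any accuracy. The field learned from independent batches of size at most $e^{cD}$ fails at every $L$.

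Reweighting the targets only moves the cost. By part (a), an independent batch with amplitude $g$ can succeed only if, somewhere along the lines,

$$
B\cdot\frac{\mathbb E[g^2\mid\tilde x]}{\mathbb E[g\mid\tilde x]^2}>e^{cD}.
$$

So either the batch or the dynamic range of the targets is exponentially large.

### 4.2 Code-to-code transfer

**Theorem 4.3 (Sharpness).** *There is an absolute integer $C_0$ with the following property. For $k\ge C_0$ and $D\ge C_0k$, there are centered laws $\mathbb P,\mathbb Q$ satisfying (4) with $V=\mathbb R^D$, $s=\sqrt2$ and $R=3\sqrt k$. Each is uniform on $2^k$ points of norm $\sqrt{2k}$, and their supports span orthogonal subspaces. For $L=\sqrt k$ and every integer $0\le j\le k$, there is a scheme with $g=1$,*

$$
B=k\,2^{k-j}\qquad\text{and leak}\qquad I=j\log2,
$$

*whose learned lines match the atoms of $\mathbb P$ bijectively with those of $\mathbb Q$, up to distance $1$ at each end. These lines have $\mathrm{Turn}\ge2\sqrt k$. For $j=0$ the batch is independent.*

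If $D\le2^k$, Theorem 3.1 gives $\mathrm{Turn}\le C\sqrt k$ for all these schemes, so it is sharp along the whole trade-off. In particular, for $D=C_0k$ and $k$ large, the least value of $\log B+I$ that lets a line join the unit neighborhoods of the two supports is $\Theta(D)$.

The proofs for this section are in Appendix C.

## 5. Limitations

**The exact minimizer.** We analyze the field that the loss asks for, integrated exactly. A network's inductive bias may produce a different field. This matters especially for scheme (3), whose lines can begin where training points are very rare.

**Constants.** The constants are not optimized. The bounds are asymptotic and make no numerical prediction for the image experiments of Kolesov et al.

**The shared batch.** Theorem 3.2 is informative only when $B\gg R/r$ and $L\gg R/\sqrt D$. We do not settle scheme (3) outside that range.

**Upper bounds.** Theorem 4.3 shows that the turning bound is optimal. It does not determine the batch size sufficient for product laws, which could exceed $e^{O(D)}$.

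## Impact Statement

This work is theoretical. It may help practitioners avoid training schemes whose objective has the wrong minimizer.

## A. Properties of learned field lines

Fix $\tilde x$ in the slab. Give the batch elements weights $\alpha_i\propto|\tilde x-\tilde a_i|^{-n}$ and $\beta_i\propto|\tilde x-\tilde b_i|^{-n}$, normalized so that all $2B$ weights sum to one. Put $\alpha=\sum\alpha_i$, $\beta=\sum\beta_i$ and

$$
u=\sum_i\alpha_i(\tilde x-\tilde a_i)+\sum_i\beta_i(\tilde b_i-\tilde x).
$$

Then $\widehat E/|\widehat E|=u/|u|$. The linear map $S(v_x,v_z)=\Pi(v_x-\delta v_z/L)$ has norm at most $\kappa$, and along a learned line $dy/dz=Sf/f_z$. Direct substitution gives

$$
u_z=\alpha z+\beta(L-z)>0,\qquad Su=(\alpha-\beta)y+e, \tag{5}
$$

where

$$
e=-\sum_i\alpha_i\Pi(a_i-m_+)+\sum_i\beta_i\Pi(b_i-m_-),\qquad |e|\le R .
$$

**Lemma A.1 (Oscillation over batches).** *At a fixed $\tilde x$, the vectors $u$ of any two batches differ by at most $4BnR$.*

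*Proof.* Move the first batch to the second in unit time, each charge along a segment in its plate at speed at most $R$. Let $w_j$ be the $2B$ weights and $d_j$ the distances to $\tilde x$. Then
$$\dot w_j=w_j\Big(\ell_j-\sum_lw_l\ell_l\Big),\qquad \ell_j=-n\dot d_j/d_j,\qquad |\ell_j|\le nR/d_j .$$
Therefore
$$
|\dot u|\le R+\sum_j|\dot w_j|d_j\le R+nR+\frac{nR}{d_{\min}}\sum_jw_jd_j .
$$
Finally, $w_jd_j\le d_j^{1-n}d_{\min}^n\le d_{\min}$, so $|\dot u|\le R+nR+2BnR\le4BnR$. ∎

Put
$$
K=1+\frac{4\kappa BnR}{s},\qquad \eta=\frac{s}{KR}.
$$
Call a number $\rho\ge s$ *admissible at $\tilde x$* if $\nu_{\tilde x}(|\theta\cdot e|>\rho)\le\eta$ for every unit $\theta\in V$. Every $\rho\ge R$ is admissible.

**Lemma A.2 (The velocity is almost radial).** *If $\rho$ is admissible at $\tilde x$ and $|y|\ge4\rho$, then there is $\lambda\in[-\frac1{L-z},\frac1z]$ with*
$$
\left|\frac{Sf}{f_z}-\lambda y\right|\le3\rho\Big(|\lambda|+\frac4L\Big).
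$$

*Proof.* All expectations are under $\nu_{\tilde x}$. Define
$$
W=\frac1{\max(|u|,s/\kappa)},\qquad A_+=\mathbb E[W\alpha],\qquad A_-=\mathbb E[W\beta],\qquad M=A_++A_-=\mathbb EW.
$$
Lemma A.1 gives $\sup W\le K\inf W$, so $W\le KM$ for every batch. By (5),
$$f_z\ge\mathbb E[Wu_z]=A_+z+A_-(L-z).$$
Hence $\lambda=(A_+-A_-)/f_z$ lies in the stated interval, and

$$
M=|A_+-A_-|+2\min(A_+,A_-)\le(|\lambda|+2/L)f_z. \tag{6}
$$

Again by (5),
$$
Sf-(A_+-A_-)y=\mathbb E[We]+\mathbb E\big[(|u|^{-1}-W)Su\big].
$$
For every unit $\theta\in V$ we have $\mathbb E[W|\theta\cdot e|]\le\rho M+KMR\eta$. So the first term has norm at most $(\rho+s)M$.

The second integrand vanishes unless $|u|<s/\kappa$. In that case $|Su|<s$, and the integrand has norm at most $\min(\kappa,s/|u|)$. We split these batches into two classes.

- If $\min(\alpha,\beta)\ge1/4$, then $u_z\ge L/4$, so $s/|u|\le(4s/L)\,u_z/|u|$. This class contributes at most $4sf_z/L$.
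- Otherwise $|\alpha-\beta|>1/2$. With $\theta=y/|y|$, (5) gives $|\theta\cdot e|>2\rho-s\ge\rho$. This class therefore has probability at most $\eta$. On it, $\kappa=sW\le sKM$, so it contributes at most $sKM\eta\le sM$.

The total is at most $3\rho M+4\rho f_z/L$. Divide by $f_z$ and use (6). ∎

**Lemma A.3 (Angular errors do not accumulate).** *Consider a learned line with $r>0$. Let $\rho(\cdot)$ be a Borel function such that $\rho(|y|)$ is admissible at each point of the line in the slab. Then*
$$
\angle(y_0,y_L)\le60J,\qquad J=\max\left(\sup_{v\ge r/5}\frac{\rho(v)}v,\ \int_{r/5}^\infty\frac{\rho(v)}{v^2}\,dv\right),
$$
*where $\rho$ takes values in $[s,\infty)$.*

*Proof.* If $J>1/18$, then $60J>\pi$ and there is nothing to prove. Otherwise $\tau(v)=3\rho(v)/v\le1/6$ for $v\ge r/5$, so Lemma A.2 applies whenever $|y|>r/5$.

Use the time $t=z/L\in(0,1/2]$, and multiply $\lambda$ by $L$. While $|y|>r/5$, we have almost everywhere
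$$
|\dot y-\lambda y|\le\tau(|y|)\,|y|\,(|\lambda|+4),\qquad\lambda\ge-2 .
$$
Put $\chi=\lambda+2\ge0$ and $h=\log|y|$. Since $|\lambda|+4\le\chi+6$,

$$
\dot h\ge\chi-2-\tfrac16(\chi+6)=\tfrac56\chi-3. \tag{7}
$$

In particular $|y|\ge re^{-3/2}>r/5$. By continuity, these estimates hold on the whole first half of the line.

By (7), the speed of $y/|y|$ is at most
$$\tau(|y|)(\chi+6)\le\tau(e^h)(1.2\,\dot h+9.6).$$
On any compact time interval, a change of variables gives
$$\int\tau(e^h)\dot h\,dt\le\int_{r/5}^\infty\tau(v)\frac{dv}v\le3J .$$
Also $\sup_{v\ge r/5}\tau(v)\le3J$. So the first half turns by at most $1.2\cdot3J+4.8\cdot3J=18J$. Reversing time gives the same bound for the second half. ∎

## B. Proofs of the turning theorems

### B.1 Proof of Theorem 3.1

The weights sum to one. So $|\theta\cdot e|>\rho$ forces some batch element to deviate from its data mean by more than $\rho$ in direction $\theta$. The Cauchy–Schwarz inequality, (4) and a union bound give
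$$
\nu_{\tilde x}(|\theta\cdot e|>\rho)\le2B\big(2e^{I}e^{-\rho^2/2s^2}\big)^{1/2}\le3Be^{I/2}e^{-\rho^2/4s^2}.
$$
Hence the constant $\rho=2s\sqrt{I/2+\log(3B/\eta)}$ is admissible along the line. If $r>0$, Lemma A.3 with $J=5\rho/r$ gives $\mathrm{Turn}\le300\rho$. Finally,
$$3B/\eta\le15\kappa B^2nR^2/s^2\le(2\kappa BDR/s)^5 .\qquad ∎$$

### B.2 Proof of Theorem 3.2

We may assume $L\sqrt D\ge8R$, since otherwise the last term makes the claim trivial. Put $\mu=L\sqrt n/2$. Then $R\le\mu/4$, $L\le\mu/4$ and $\kappa\le n$.

**Step 1: the noise density increases inside the shell.** The noise in (3) has the law of $\mu\Theta+\sigma G$ with $G$ an independent standard Gaussian vector. Its density at distance $d$ from the origin is
$$
\psi(d)=\text{const}\cdot e^{-d^2/2\sigma^2}\,\mathbb E\,e^{d\mu\Theta_1/\sigma^2}.
$$
Thus
$$
(\log\psi)'(d)=\frac{\mu\,T_n(d\mu/\sigma^2)-d}{\sigma^2},\qquad T_n(v)=\frac{\mathbb E[\Theta_1e^{v\Theta_1}]}{\mathbb E\,e^{v\Theta_1}}\le1 .
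$$
The function $T_n$ is the ratio of the modified Bessel functions of orders $n/2$ and $n/2-1$ (Mardia and Jupp, 2000). Their three-term recurrence gives $1/T_n(v)=n/v+T_{n+2}(v)$, so $T_n(v)\ge v/(n+v)$. It follows that $(\log\psi)'(d)\ge0$ for $d\le\mu-n\sigma^2/\mu$. Since $\sigma\le L/4$, we obtain

$$
0\le(\log\psi)'\le\mu/\sigma^2\quad\text{on }[0,3\mu/4]. \tag{8}
$$

**Step 2: the likelihood.** Fix $\tilde x$ in the slab with $|y|\le\mu/4$. Every point of every segment $[\tilde a,\tilde b]$ between data points is within $|y|+R+L\le3\mu/4$ of $\tilde x$, so (8) applies.

Under $\nu_{\tilde x}$, the pairs $2,\dots,B$ keep their prior law and are independent of the first pair. The first pair is reweighted by
$$
\mathcal L(a,b)=\int_0^1\psi\big(|\tilde x-(1-t)\tilde a-t\tilde b|\big)\,dt .
$$
Put $\Psi(a,b)=\psi(\max(|\tilde x-\tilde a|,|\tilde x-\tilde b|))$. Convexity of the distance and (8) give $\mathcal L\le\Psi$.

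As we move from the farther endpoint, $\log\psi$ decreases at rate at most $N_0=(L+R)\mu/\sigma^2$. Since $\int_0^1e^{-N_0t}dt\ge1/(1+N_0)$,

$$
\Psi/N\le\mathcal L\le\Psi,\qquad N=1+N_0\le nL^2/\sigma^2. \tag{9}
$$

**Step 3: favored charges have small weight.** Let $\gamma=\eta/(4B)$. Call $a$ *remote* if
$$\mathbb P\{a':|\tilde x-\tilde a'|\ge|\tilde x-\tilde a|\}<\gamma .$$

If $a$ is not remote, monotonicity gives $\mathbb E_{a'}\Psi(a',b)\ge\gamma\Psi(a,b)$ for every $b$. By (9), the posterior density of $a_1$ relative to $\mathbb P$ is then at most $N/\gamma$ at $a$.

If $a_1$ is remote, then with conditional probability at least $1-B\gamma$ all of $a_2,\dots,a_B$ are nearer to $\tilde x$. In that case $\alpha_1\le\alpha/B$.

The same statements hold for $b_1$. So, outside an event of probability $2B\gamma=\eta/2$, the remote members of the first pair contribute at most $R/B$ to $|e|$. A union bound over all other elements gives, for every unit $\theta$,
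$$
\nu_{\tilde x}\Big(|\theta\cdot e|>v+\frac RB\Big)\le\frac\eta2+\Big(2B+\frac{2N}\gamma\Big)2e^{-v^2/2s^2}\le\frac\eta2+\frac{20BN}{\eta}e^{-v^2/2s^2}.
$$
Therefore
$$\rho_0=s\sqrt{2\log(40BN/\eta^2)}+R/B$$
is admissible wherever $|y|\le\mu/4$. The logarithm is at most $C\log(BDRL/s\sigma)$.

**Step 4: conclusion.** The function $\rho(v)=\rho_0+R\,\mathbf 1\{v>\mu/4\}$ gives an admissible value at every point of the slab. It has $J\le5\rho_0/r+4R/\mu$, and Lemma A.3 finishes the proof. ∎

## C. Proofs for the illustrations

### C.1 Proof of Theorem 4.1

By Hoeffding's inequality, (4) holds with $s=1$. We take $R=2\sqrt D$.

Let $p^\circ,q^\circ$ be the versions of $p,q$ with mean zero and variance one, and let $v_0\le1$ be the smaller standard deviation of $p$ and $q$. Since $p^\circ\ne q^\circ$, there is a bounded 1-Lipschitz function $\varphi$ with
$$\int\varphi\,dp^\circ-\int\varphi\,dq^\circ=4\Delta,\qquad0<\Delta\le1 .$$

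Let $\Pi_0$ be the projection onto $\mathbf 1^\perp$, and define
$$
U(x)=\frac{\Pi_0x}{|\Pi_0x|},\qquad F(x)=\frac1D\sum_{l=1}^D\varphi\big(\sqrt D\,U(x)_l\big).
$$
The numbers $\sqrt D\,U(x)_l$ are the coordinates of $x$, standardized by their empirical mean and variance. By Cauchy–Schwarz, $|F(x)-F(x')|\le|U(x)-U(x')|$. Put
$$
G_+=\Big\{x\in[-1,1]^D:\ |\Pi_0x|\ge\tfrac12v_0\sqrt D,\ \ \Big|F(x)-\int\varphi\,dp^\circ\Big|\le\Delta\Big\},
$$
and define $G_-$ in the same way with $q^\circ$. Apply Hoeffding's inequality to the first two empirical moments, and to $\varphi$ of the exactly standardized coordinates. This gives
$$\mathbb P(G_+),\ \mathbb Q(G_-)\ge1-6e^{-c_1D}$$
for some $c_1=c_1(p,q)>0$.

Suppose that a learned line starts at $x\in G_+$ and ends at $x'$, where $|x'-x''|\le\frac14v_0\Delta\sqrt D$ for some $x''\in G_-$. Then $|\Pi_0x'|\ge\frac14v_0\sqrt D$ and $|U(x')-U(x'')|\le\Delta$. Since $|F(x)-F(x'')|\ge2\Delta$, we get

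$$
|U(x)-U(x')|\ge\Delta. \tag{10}
$$

*Case (a).* Take $V=\mathbf 1^\perp$. Both means are multiples of $\mathbf 1$, so $\kappa=1$ and $y=\Pi_0x$. By (10), $\mathrm{Turn}\ge\frac14v_0\Delta\sqrt D$. Theorem 3.1 gives $\mathrm{Turn}\le C\sqrt{cD+\log(4D^{3/2})}$. These bounds conflict when $c$ is small and $D\ge1/c$.

*Case (b).* Take $V=\mathbb R^D$. Both $y_0$ and $y_L$ have norms between $\frac14v_0\sqrt D$ and $3\sqrt D$. Their unit vectors have $\Pi_0$-projections of norm at least $v_0/12$, in the directions $U(x)$ and $U(x')$. So (10) gives $\angle(y_0,y_L)\ge v_0\Delta/12$. Theorem 3.2 bounds this angle by $Cv_0^{-1}\big(\sqrt{c+D^{-1}\log D}+c\big)$, which is again a contradiction for small $c$.

Thus $X(L)$ is farther than $\frac14v_0\Delta\sqrt D$ from $G_-$ with probability at least $1-6e^{-c_1D}$. Hence
$$\mathrm{TV}\ge1-12e^{-c_1D},\qquad W_1\ge\tfrac14v_0\Delta\sqrt D\,(1-12e^{-c_1D}).$$
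Decreasing $c$ gives the claim. ∎

### C.2 Proof of Proposition 4.2

Let $\mathcal K_z(x)=2z\,S_D^{-1}(|x|^2+z^2)^{-n/2}$ be the Poisson kernel. For smooth densities, $E$ extends smoothly to the closed slab, and
$$
E_z(\cdot,z)=\tfrac12(\mathcal K_z*\mathbb P+\mathcal K_{L-z}*\mathbb Q)>0 .
$$
For large $|x|$, $E_z$ is at least of order $|x|^{-D-1}$ and $|E_x|$ is at most of order $|x|^{-D}$. So the velocity in (1) grows at most linearly, and its flow consists of diffeomorphisms. The identity $\operatorname{div}E=0$ is the continuity equation for this flow, which therefore carries the density $E_z(\cdot,0)$ to $E_z(\cdot,z)$.

Rescale space by $1/L$. The plates are now at distance one, and both supports shrink to the origin as $L\to\infty$. Let $\pi_+$ be the forward image of $\mathbb P$ at $z=1/2$, and let $\pi_-$ be the backward image of $\mathbb Q$ there. The error of the sampler equals $\mathrm{TV}(\pi_+,\pi_-)$. Since $\mathbb P\le2E_z(\cdot,0)$ and $\mathbb Q\le2E_z(\cdot,1)$, both $\pi_\pm$ are dominated by $2E_z(\cdot,1/2)$. This function converges to $2\mathcal K_{1/2}$ in $L^1$.

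On compact subsets of $\{0\le z\le1/2\}\setminus\{0\}$, the field converges in $C^1$ to that of two point charges. The limiting flow is rotationally symmetric and moves outward. It maps $\{|x|>\epsilon\}$ at $z=0$ onto the exterior of a centered ball $\Omega_\epsilon$ at $z=1/2$. Conservation of flux gives
$$
\int_{\Omega_\epsilon}2\mathcal K_{1/2}=1+\int_{|x|\le\epsilon}\mathcal K_1 .
$$

For large $L$, continuous dependence shows that the actual flow maps the sphere $|x|=\epsilon$ into the strictly larger ball $\Omega_{2\epsilon}$. The flow is a homeomorphism, so it also maps the enclosed ball, which contains $\operatorname{supp}\mathbb P$, into $\Omega_{2\epsilon}$. The same argument applies to $\mathbb Q$.

Two probability measures dominated by a measure of mass $1+t$ are within total variation $t$. Hence
$$\limsup_{L\to\infty}\mathrm{TV}(\pi_+,\pi_-)\le\int_{|x|\le2\epsilon}\mathcal K_1 .$$
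Let $\epsilon\to0$. ∎

### C.3 Proof of Theorem 4.3

Throughout, $k$ is sufficiently large.

**The distributions.** We use the classical Gilbert–Varshamov counting argument. At most $2^{0.47k}$ vectors of $\mathbb F_2^k$ have weight at most $k/10$. A uniformly random invertible matrix $G$ sends each nonzero vector to a uniformly random nonzero vector. Since $2^{0.94k}<2^k-1$, there is a $G$ for which every nonzero $(v,Gv)$ has weight above $k/10$.

Write the vectors $(v,Gv)$ with signs, as codewords $\xi\in\{\pm1\}^{2k}$. Distinct codewords satisfy $|\xi-\xi'|^2\ge0.4k$. Each half of a uniform codeword is uniform on the cube. So the mean is zero, and Cauchy–Schwarz gives $\mathbb Ee^{\theta\cdot\xi}\le e^{|\theta|^2}$ for all $\theta$.

In $\mathbb R^{2k}\times\mathbb R^{2k}\times\mathbb R^{D-4k}$, let $\mathbb P$ be uniform on the points $a_\xi=(\xi,0,0)$, and let $\mathbb Q$ be uniform on the points $b_\xi=(0,\xi,0)$. The stated values of $s$ and $R$ follow.

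**The scheme.** Draw $\tilde x$ from any positive density on the slab, and write $x=(x^1,x^2,x^3)$. Find the codeword nearest to $x^1+x^2$, breaking ties by a fixed rule. Draw the batch elements independently and uniformly from the atoms whose codewords share its first $j$ signs. The leak is exactly $j\log2$.

**A tube around each matched pair.** Fix $\xi$, and write $a=a_\xi$, $b=b_\xi$, $t=z/L$ and
$$\zeta=x-(1-t)a-tb .$$
On a neighborhood of the tube $|\zeta|\le1$, the nearest codeword is $\xi$. On the axis $\zeta=0$,
$$
|\tilde x-\tilde a_{\xi'}|^2=5kt^2+(1-t)|\xi-\xi'|^2,\qquad
|\tilde x-\tilde b_{\xi'}|^2=5k(1-t)^2+t|\xi-\xi'|^2 .
$$
The nearer of $\tilde a,\tilde b$ has squared distance at most $1.25k$. Every atom with $\xi'\ne\xi$ has squared distance larger by at least $0.2k$. So, throughout the tube, every such atom is at least $1.05$ times as far away as the nearer of $\tilde a,\tilde b$. All distances from the tube to atoms are at most $4\sqrt k$.

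Call a batch *good* if it contains both $a$ and $b$. Since $B=k2^{k-j}$, this fails with probability at most $2e^{-k}$. In a good batch, all other atoms together have weight at most $2B\cdot1.05^{-D}\le e^{-k}$, provided $C_0$ is large.

**The field in the tube.** Let $\alpha^*,\beta^*$ be the total weights of the copies of $a$ and $b$. Put $S^*(v_x,v_z)=v_x-(b-a)v_z/L$. This map has norm at most $3$, and $d\zeta/dz=S^*f/f_z$. For a good batch,
$$
|S^*u-(\alpha^*-\beta^*)\zeta|\le12\sqrt k\,e^{-k},\qquad u_z\ge\alpha^*z+\beta^*(L-z),\qquad\alpha^*+\beta^*\ge\tfrac12 .
$$
Set $A_+=\mathbb E[\mathbf 1_{\rm good}\,\alpha^*/|u|]$ and $A_-=\mathbb E[\mathbf 1_{\rm good}\,\beta^*/|u|]$. Then $f_z\ge A_+z+A_-(L-z)$. Since $|u|\le4\sqrt k$, we also have $A_++A_-\ge1/(16\sqrt k)$. Therefore
$$
|S^*f-(A_+-A_-)\zeta|\le24\sqrt k\,e^{-k}(A_++A_-)+6e^{-k}\le\tfrac14(A_++A_-).
$$

**The line.** The field is smooth in the part of the tube that lies in the slab. Solve (1) from $\zeta(L/2)=0$. Whenever $1/4\le|\zeta|\le1$,
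$$
\frac{d|\zeta|}{dz}\le\frac{A_+(|\zeta|+\frac14)-A_-(|\zeta|-\frac14)}{f_z}\le\frac{|\zeta|+\frac14}{z}.
$$
So $(|\zeta|+\frac14)/z$ is nonincreasing on each interval where $|\zeta|\ge1/4$. It follows that $|\zeta|\le3/4$ on $[L/2,L)$. The same argument in reversed time covers $(0,L/2]$.

It remains to check that the endpoints exist. Suppose $x(z)$ has a limit point $x^*\ne b$ as $z\to L$. There is no charge at $(x^*,L)$, and every batch has $u_z>0$ there. So (1) extends regularly to a neighborhood of this point, and $x(z)\to x^*$. If there is no such limit point, then $x(z)\to b$. The end $z=0$ is treated in the same way.

We have constructed a learned line with $|x(0)-a_\xi|\le1$ and $|x(L)-b_\xi|\le1$ for every $\xi$. The vectors $a_\xi,b_\xi$ are orthogonal and have norm $\sqrt{2k}$. Hence
$$\mathrm{Turn}=\big(\pi/\sqrt2+o(1)\big)\sqrt k\ge2\sqrt k .\qquad ∎$$
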